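# Number of Pivotal Operations and Convergence of a Reduced Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou [4], building on [1–3], studied a reduced gradient method for

$$(P)\quad \min_{x\in R} f(x),\qquad R=\{x\in E^n\mid Ax=b,\ x\ge 0\}.$$

For pseudo-convex $f$ he proved that the iterates converge if and only if $(P)$ is solvable and only finitely many pivots occur. We ask whether the second condition follows from the first. For continuously differentiable pseudo-convex $f$, and step parameters bounded above and away from zero, the answer depends on the pivot rule.

- If basic variables are kept above a fixed threshold and leave the basis only on reaching it, the iterates either converge to an optimal solution or tend to infinity. The latter can happen for a solvable problem.
- If, in addition, the rule cannot pivot many times within a small distance, then every solvable problem takes finitely many pivots and the iterates converge. We bound the number of pivots without assuming bounded level sets or a Lipschitz gradient. Such rules exist for every non-degenerate $R$.
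- If the largest variables are made basic, as in the textbook rule, the iterates can fail to converge even when $R$ is a tetrahedron.

## I Hypotheses and Notations

The matrix $A$ is $m\times n$ of rank $m$, with $1\le m<n$. We use the following hypotheses.

(H1) $R$ is nonempty and all its extreme points are non-degenerate.

(H2) $f$ is continuously differentiable on $E^n$.

(H3) $f$ is quasi-convex on $R$, that is, its sublevel sets in $R$ are convex.

Under (H2) and (H3), $f(z)\le f(x)$ implies $\nabla f(x)^t(z-x)\le0$ for $x,z\in R$. We call $f$ pseudo-convex if $f(z)<f(x)$ implies $\nabla f(x)^t(z-x)<0$. Such a function satisfies (H3), and its K–T points are optimal [5]. The set of optimal solutions is $R^*$.

A basis is a set $I$ of $m$ indices whose columns form an invertible matrix $A^I$. Write $N$ for its complement and $T(I)=(A^I)^{-1}A$. The reduced gradient $g$ at $x$ is the gradient of $f$, restricted to $\{Ax=b\}$, in the coordinates $x_N$. Thus $g^ta_N=\nabla f(x)^ta$ whenever $Aa=0$.

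Let $\|a\|_J$ be the Euclidean norm of the subvector $a_J$, and let $a_+$ be the positive part of $a$. As there are finitely many bases, there is $\kappa\ge1$, depending only on $A$, such that

$$\|a\|_N\le\|a\|\le\kappa\|a\|_N$$

for every basis and every $a$ with $Aa=0$.

## II Algorithm

A pivot rule supplies a basis $I_k$, with complement $N_k$, at each iterate $x^k$. We count the *basis changes*, meaning the indices $k$ with $I_{k+1}\ne I_k$. Each can be made by at most $m$ pivotal operations. For a fixed threshold $\theta>0$, consider three properties.

(R1) $x^k_j>\theta$ for all $j\in I_k$.

(R2) If $j\in I_k\setminus I_{k+1}$, then $x_j^{k+1}\le\theta$.

(R3) There are $\gamma>0$ and an integer $q\ge0$ such that, whenever $\{x^k,\dots,x^l\}$ has diameter less than $\gamma$, the basis changes at most $q$ times among $I_k,\dots,I_l$.

By Lemmas 1 and 2 of [4], the pivotal operation of [2] satisfies (R1) from some iteration on. We do not examine that particular operation further; our results apply to any rule with the stated properties. A simple rule has all three.

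**Lemma 1** Assume (H1). There is $\theta^*>0$ such that, for $0<\theta<\theta^*$, the following rule satisfies (R1)–(R3): while some basic variable $x_r$ is at most $\theta$, exchange it for a largest nonbasic variable having a nonzero entry in row $r$ of $T(I)$.

**Proof** Let $(n+1)\theta^*$ be the least positive coordinate of any extreme point. Every $x\in R$ is a convex combination of at most $n+1$ extreme points plus a nonnegative vector. Hence $x\ge v/(n+1)$ for some extreme point $v$. By (H1), the support $J$ of $v$ is a basis, and $x_j\ge\theta^*$ on $J$.

The columns of $T(I)$ indexed by $J$ form an invertible matrix. So row $r$ has a nonzero entry in some column $j\in J$. If $x_r\le\theta$, then $j\ne r$, and therefore $j\notin I$. Thus every entering variable is at least $\theta^*$. The loop ends after at most $m$ exchanges, and (R1) and (R2) hold.

On a stretch of diameter less than $\gamma=\theta^*-\theta$, no index can both enter and leave the basis. This gives (R3) with $q=n$. ∎

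Apart from the choice of basis, the following is the method of [4].

**Algorithm** Fix $B>0$ and $x^1\in R$. For $k=1,2,\dots$:

(1) Choose $I_k$ by the pivot rule and compute the reduced gradient $g^k$.

(2) Choose $\rho_k\in(0,B]$. Define $d^k$ by $Ad^k=0$ and
$$d^k_{N_k}=(x^k_{N_k}-\rho_kg^k)_+-x^k_{N_k}.$$
Stop if $d^k=0$; then $x^k$ is a K–T point.

(3) Put $x^{k+1}=x^k+\lambda_kd^k$, where $\lambda_k$ is the largest of $1,\frac12,\frac14,\dots$ for which
$$x^{k+1}\in R,\qquad f(x^k)-f(x^{k+1})\ge-\tfrac12\lambda_k\nabla f(x^k)^td^k.$$

From now on we consider runs that do not stop. Set
$$e_k=4B\,\bigl(f(x^k)-f(x^{k+1})\bigr).$$
The next two lemmas are essentially Lemmas 5–6 and Theorem 1 of [4]. We include proofs to show that they need only (R1).

**Lemma 2** Assume (H2), (H3) and (R1). Then $\|x^{k+1}-x^k\|_{N_k}^2\le e_k$, and every $z\in R$ with $f(z)\le f(x^k)$ satisfies

$$\|x^{k+1}-z\|^2_{N_k}\le\|x^k-z\|^2_{N_k}+e_k.\tag{2.1}$$

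**Proof** Drop the index $k$ and restrict all vectors to $N$. The projection in step (2) gives

$$(d+\rho g)^t(z-x-d)\ge0\qquad(z\in R).\tag{2.2}$$

Taking $z=x$ gives $\|d\|^2\le-\rho g^td$. Together with (R1), this shows that $\lambda$ exists, and it yields the first assertion.

If $f(z)\le f(x)$, then $g^t(z-x)\le0$, so $d^t(z-x)\ge\|d\|^2+\rho g^td$. Hence
$$\|x+\lambda d-z\|^2-\|x-z\|^2\le-2\lambda\rho\, g^td\le e_k.\qquad∎$$

**Lemma 3** If also $\inf_k\rho_k>0$, then every cluster point of $\{x^k\}$ is a K–T point.

**Proof** Take a subsequence on which $x^k\to z$, the basis is constant, and $\rho_k$ converges. On it, $d^k$ has a limit $d$.

Suppose $d\ne0$. Then $\nabla f(z)^td<0$. By (R1), one fixed small $\lambda=2^{-j}$ passes both tests in step (3) for all large $k$ in the subsequence. So $f$ drops by a fixed amount infinitely often, contradicting $f(x^k)\downarrow f(z)$. Thus $d=0$, and the limit of (2.2) says that $z$ is a K–T point. ∎

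For a fixed norm, inequalities like (2.1) give convergence of steepest descent [6] and gradient projection [7] under generalized convexity. The variable metric theory of [8] requires each metric to dominate the next up to a summable relative error. With finitely many metrics, this forces the metric to be eventually constant. The next theorem needs no such restriction.

**Theorem 1** Assume (H2), (H3), (R1) and (R2). Then either $\{x^k\}$ converges or $\|x^k\|\to\infty$. In particular, $\{x^k\}$ converges if $\{x\in R\mid f(x)\le f(x^1)\}$ is bounded.

**Proof** Let $z$ be a cluster point. Then $f(x^k)\downarrow f(z)$, so $\sum e_k<\infty$ and (2.1) holds for every $k$. Put $\Phi_k=\|x^k-z\|_{N_k}^2$. Take any $\delta>0$ smaller than all nonzero numbers $|z_j-\theta|$.

Suppose $\kappa^2(\Phi_k+e_k)<\delta^2$. Then $x^k$ and $x^{k+1}$ are both within $\delta$ of $z$. Each $j\in N_{k+1}\setminus N_k$ satisfies $x_j^k>\theta\ge x_j^{k+1}$. This forces $z_j=\theta$, and hence $|x_j^{k+1}-z_j|\le|x_j^{k+1}-x_j^k|$. Therefore

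$$\Phi_{k+1}\le\|x^{k+1}-z\|^2_{N_k}+\|x^{k+1}-x^k\|^2\le\Phi_k+(1+\kappa^2)e_k.$$

Since $z$ is a cluster point, some $k$ satisfies
$$\kappa^2\Bigl(\Phi_k+(1+\kappa^2)\sum_{l\ge k}e_l\Bigr)<\delta^2.$$
By induction, so does every later $k$. As $\delta$ can be arbitrarily small, $x^k\to z$. ∎

## III Number of pivotal operations

It remains to exclude escape to infinity. By (R2), a basis change adds only a bounded amount to $\|x-z\|_N^2$ for a fixed $z\in R^*$. Reaching distance $D$ therefore takes at least of order $D^2$ changes. We show that (R3) allows only of order $D$ changes within that distance.

We begin with a geometric lemma. If the error term in its condition (c) is omitted, the sequence is self-contracted, and length bounds for self-contracted curves are known [9, 10]. The idea of controlling the variation one direction at a time appears in [11]. Here the error term is needed to absorb changes of basis.

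**Lemma 4** In a Euclidean space of dimension $d$, let $H\ge0$ be a 1-Lipschitz function, let $Z_0\supseteq\dots\supseteq Z_T$ be convex sets, and let $p_i\in Z_i$, with $\ell_i=\|p_{i+1}-p_i\|>0$. Suppose that, for some $M\ge1$, all $i<T$ and all $z\in Z_{i+1}$,

(a) $H(p_i)\le M\ell_i$;

(b) $\ell_i\le M\|p_i-z\|$;

(c) $\|p_{i+1}-z\|^2\le\|p_i-z\|^2+M\ell_i\bigl(\ell_i+H(z)\bigr)$.

Then $\sum_i\ell_i\le C\|p_0-z\|$ for all $z\in Z_T$, where $C$ depends only on $d$ and $M$.

**Proof** For a linear subspace $V$ with orthogonal projection $P_V$, put
$$L(s,t)=\sum_{s\le i<t}\ell_i,\qquad \mu(s,t)=\sum_{s\le i<t}\|P_V(p_{i+1}-p_i)\|.$$
We prove by downward induction on $\dim V$ that

$$L(s,t)\le C\bigl(\|p_s-z\|+\mu(s,t)\bigr)\qquad(s\le t,\ z\in Z_t).\tag{3.1}$$

This is trivial for $\dim V=d$, and $V=\{0\}$ gives the lemma. Fix $V$, and assume (3.1) with constant $C_+\ge1$ for all subspaces of dimension $\dim V+1$. Put $\eta=1/(8MC_+)$.

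By (b), $\|p_i-p_j\|\ge\ell_i/M$ for $i<j$. Comparing volumes gives the following packing bound:

$$\text{a ball of radius }D\text{ contains at most }(1+2M/\varepsilon)^d\text{ points }p_i\text{ with }\ell_i\ge\varepsilon D.\tag{3.2}$$

*Step 1. Let $z,z'\in Z_t$, and let $h>0$ be the norm of the component of $z-z'$ orthogonal to $V$. Suppose that $p_s,\dots,p_t$ lie within $D$ of both $z$ and $z'$, that $\mu(s,t)\le D\le\Lambda h$, and that $H(z),H(z')\le\eta h$. Then $L(s,t)\le C_\Lambda D$, where $C_\Lambda$ depends only on $d,M,C_+,\Lambda$.*

By (c), the total variation of $i\mapsto\|p_i-z\|^2$ on $[s,t]$ is at most $D^2+2M\sum\ell_i(\ell_i+\eta h)$. The same holds for $z'$. The difference of these two squared distances is affine in $p_i$, so
$$\sum_{s\le i<t}|(p_{i+1}-p_i)^t(z-z')|\le D^2+2M\sum_{s\le i<t}\ell_i(\ell_i+\eta h).$$
Write $z-z'=P_V(z-z')+he$, where $e\perp V$ is a unit vector. Since $\|z-z'\|\le2D$,
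$$h\sum_{s\le i<t}|(p_{i+1}-p_i)^te|\le3D^2+2M\sum_{s\le i<t}\ell_i(\ell_i+\eta h).$$

Steps with $\ell_i\le\eta h$ contribute at most $4M\eta hL(s,t)$ to the right side. Each other step contributes at most $16MD^2$, and their number is bounded by (3.2) with $\varepsilon=\eta/\Lambda$. Applying (3.1) to the span of $V$ and $e$ gives
$$L(s,t)\le C'_\Lambda D+4M\eta C_+L(s,t).$$
The last coefficient is $\frac12$, which proves Step 1.

*Step 2. There is a constant $K\ge1$ such that, for $s<t$, $z\in Z_t$ and $r=\|p_s-z\|+\mu(s,t)$, all of $p_s,\dots,p_t$ lie within $Kr$ of $z$.*

By (a) and (b), $r>0$ and $H(z)\le(M^2+1)r$. Let $\varepsilon\le\frac12$ be a small constant and let $D\ge r/\varepsilon$. Suppose there is a first index $\tau=\tau(D)$ in $[s,t]$ with $\|p_\tau-z\|\ge D$. We claim that $\ell_i>\varepsilon D$ for some $i$ with $s\le i<\tau$.

Suppose not, and put $z'=p_\tau$. Then $H(z')\le(M+1)\varepsilon D$. Also $\|P_V(z'-z)\|\le r\le D/2$, so $h\ge D/2$. If $(M^2+1)\varepsilon\le\eta/2$, Step 1 applies on $[s,\tau]$ with radius $4D$ and $\Lambda=8$. Summing (c) now gives
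$$D^2\le\varepsilon^2D^2+4C_8M(M^2+2)\,\varepsilon D^2.$$
This is false for small $\varepsilon$. Fix such an $\varepsilon$; the claim follows.

Put $D_j=(r/\varepsilon)(M/\varepsilon)^j$ for $j\ge0$. For each radius $D_j$ that is reached, choose $i_j<\tau(D_j)$ with $\ell_{i_j}>\varepsilon D_j$. By (b),
$$\varepsilon D_j/M<\|p_{i_j}-z\|<D_j.$$
Hence both $i_j$ and $\|p_{i_j}-z\|$ increase strictly with $j$.

For $j<j'$, the segment from $z$ to $p_{i_{j'}}$ lies in $Z_{i_j+1}$. Apply (b) to its point at distance $\|p_{i_j}-z\|$ from $z$. This shows that the unit vectors from $z$ towards $p_{i_j}$ and $p_{i_{j'}}$ are at least $\varepsilon/M$ apart. So only boundedly many radii are reached, which proves Step 2.

*Step 3. Proof of (3.1).*

Keep $r$ as in Step 2 and put $\alpha=\eta/4$. Cut $[s,t]$ into blocks, working from right to left. Given the right end $t'$ of a block, write $r_i=\|p_i-p_{t'}\|$. Its left end $s'$ is the largest $i\in[s,t')$ satisfying

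$$\text{(i)}\ \ \mu(i,t')\ge r_i/2\qquad\text{or}\qquad\text{(ii)}\ \ H(p_{t'})-H(p_i)\ge\alpha r_i.$$

If there is no such $i$, take $s'=s$.

Fix a block and a number $D>0$, and consider the indices $s'<i<t'$ with $D/2<r_i\le D$. Each has $\ell_i\le MD$. By (3.2), boundedly many have $\ell_i\ge\alpha D/(2M)$. Call the others short.

A short index has $H(p_i)\le\alpha r_i$. Since (ii) fails, $H(p_{t'})\le2\alpha r_i$. Since (i) fails, the component of $p_i-p_{t'}$ orthogonal to $V$ has norm $h\ge r_i/2\ge D/4$. Thus $H(p_i),H(p_{t'})\le\eta h$.

Let $i'$ and $i''$ be the first and last short indices, if there are any. By Step 2, the points $p_{i'},\dots,p_{t'}$ lie within $2KD$ of $p_{t'}$. Step 1, applied to $p_{i''}$ and $p_{t'}$ with radius $3KD$ and $\Lambda=12K$, gives $L(i',i'')\le CD$.

So the indices under consideration have total length at most $CD$. Sum over the powers of two $D\le2\max r_i$, bound $\max r_i$ by Step 2, and add $\ell_{s'}\le Mr_{s'}$. We obtain

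$$L(s',t')\le C\bigl(\|p_{s'}-p_{t'}\|+\mu(s',t')\bigr).\tag{3.3}$$

It remains to sum the chords $\|p_{s'}-p_{t'}\|$. The leftmost block contributes at most $2Kr$, and the blocks ended by (i) contribute at most $2r$ in total. Every other block satisfies (ii). The increments of $H$ over all blocks add up to $H(p_t)-H(p_s)\le2Kr$, and $H$ is 1-Lipschitz. Hence the remaining chords add up to at most $(4K+2)r/\alpha$. Summing (3.3) proves (3.1). ∎

In the rest of this section, $C$ denotes constants depending only on $A$ and $q$. Put
$$\delta=\gamma/4,\qquad\sigma_0=\frac{\delta}{2(q+1)\kappa^{q+1}}.$$

**Lemma 5** Assume (H2), (H3) and (R1)–(R3). If $\sum_{k'\le k<k''}e_k\le\sigma_0^2$ and $z^*\in R^*$, then the number of basis changes among $I_{k'},\dots,I_{k''}$ is at most $C(1+\|x^{k'}-z^*\|/\gamma)$.

**Proof** By Lemma 2, each step in this range has length at most $\delta/2$. Put $k_0=k'$. Let $k_{i+1}$ be the first $k\in(k_i,k'']$ with $\|x^k-x^{k_i}\|\ge\delta$, for as long as one exists. This defines $k_0,\dots,k_T$. Set
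$$p_i=x^{k_i},\qquad Z_i=\{z\in R\mid f(z)\le f(p_i)\},$$
and define $\ell_i$ and $L(s,t)$ as before. Then $\delta\le\ell_i\le3\delta/2$.

Call the iterations from $k_i$ to $k_{i+1}$ a *group*. Each group has diameter at most $3\delta<\gamma$, so it contains at most $q$ basis changes. The same is true of the iterations from $k_T$ to $k''$. It therefore suffices to prove

$$L(s,t)\le C\|p_s-z\|\qquad(s\le t,\ z\in Z_t),\tag{3.4}$$

since this gives $T\delta\le C\|x^{k'}-z^*\|$. Note that if (3.4) holds with constant $C$ on two adjacent stretches, it holds on their union with constant $2C+C^2$.

*One group.* A group consists of at most $q+1$ runs with constant basis. For $z\in Z_{i+1}$, applying (2.1) to each run gives
$$\|p_{i+1}-z\|\le\kappa^{q+1}\bigl(\|p_i-z\|+(q+1)\sigma_0\bigr)\le\kappa^{q+1}\|p_i-z\|+\ell_i/2.$$
The triangle inequality now gives (3.4) for that group.

*A general stretch.* Let $W$ be the set of indices that are nonbasic at every iteration from $k_s$ to $k_t$. Let $S$ be the set of those that are nonbasic at some but not all of these iterations. Then $W\subseteq N_k\subseteq W\cup S$ throughout.

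For a run from $x$ to $x'$ in group $i$, and $z\in Z_{i+1}$, (2.1) gives
$$\|x'-z\|_W^2\le\|x-z\|_W^2+\sigma_0^2+2\|x'-x\|\,\|x-z\|_S.$$
Summing over the runs of the group,

$$\|p_{i+1}-z\|_W^2\le\|p_i-z\|_W^2+C\ell_i\bigl(\ell_i+\|p_i-z\|_S\bigr).\tag{3.5}$$

We prove (3.4) by induction on $|S|$. Starting from the left, cut off *pieces*, each a shortest nonempty sequence of groups in which every index of $S$ changes status. If $S=\emptyset$, the pieces are single groups. A piece without its last group is either empty or has fewer changing indices, and so is the stretch left over at the end. Hence (3.4) holds on each piece and on the leftover stretch.

Pair consecutive pieces into *rounds*, leaving at most one piece unpaired. Let $y_0,y_1,\dots$ be the endpoints of the rounds, and let $L_j$ be the sum of the $\ell_i$ in round $j$. For $z\in R$ with $f(z)\le f(y_{j+1})$, we have

$$\|y_{j+1}-y_j\|\le L_j\le C\|y_j-z\|.\tag{3.6}$$

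Taking $z=y_{j+1}$ shows that $L_j$ and $\|y_{j+1}-y_j\|$ are comparable.

Each index of $S$ changes status at least twice in a round, so it leaves the basis at least once. By (R1) and (R2), its variable crosses $\theta$ in that round. All iterates of the round lie within $3L_j$ of $y_j$. Therefore the function $H(x)=\|x-(\theta,\dots,\theta)^t\|_S$ satisfies

$$H(y_j)\le3\sqrt n\,L_j.\tag{3.7}$$

In particular, $\|p_i-z\|_S\le CL_j+H(z)$ throughout the round. Sum (3.5) over the round, and use this bound also for the coordinates in $S$. For the same $z$ as in (3.6), we get

$$\|y_{j+1}-z\|^2_{W\cup S}\le\|y_j-z\|^2_{W\cup S}+CL_j\bigl(L_j+H(z)\bigr).\tag{3.8}$$

On $\{Ax=b\}$, the distance defined by $\|\cdot\|_{W\cup S}$ is Euclidean and within a factor $\kappa$ of the usual one. The function $H$ is 1-Lipschitz for it. Thus (3.7), (3.6) and (3.8) are conditions (a), (b) and (c) of Lemma 4 for the points $y_j$ and their sublevel sets. That lemma gives (3.4) on the union of the rounds. Appending the unpaired piece and the leftover stretch completes the induction. ∎

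**Theorem 2** Assume (H2), (H3) and (R1)–(R3), and let $z\in R^*$. Put
$$\sigma^2=4B\bigl(f(x^1)-f(z)\bigr),\qquad\Delta=\theta+\|z\|+\|x^1-z\|.$$
Then the total number of basis changes is at most

$$C\Bigl(1+\frac{\sigma^2}{\gamma^2}\Bigr)^2\Bigl(1+\frac\Delta\gamma\Bigr)^2,$$

where $C$ depends only on $A$ and $q$. Moreover, $\{x^k\}$ converges.

**Proof** Fix a finite initial part of the run. Let $P$ be its number of basis changes, and let $D$ be the largest value of $\|x^k-z\|$ in it.

A basis change makes at most $m$ variables nonbasic, and by (R2) each of them lies in $[0,\theta]$. Since $\sum e_k\le\sigma^2$, (2.1) gives
$$D^2\le\kappa^2(\Delta^2+\sigma^2+mP\Delta^2).$$

Next, split the steps greedily into at most $1+\sigma^2/\sigma_0^2$ intervals, each consisting of a range with $\sum e_k\le\sigma_0^2$ followed by at most one more step. Put $X=1+\sigma^2/\gamma^2$ and $Y=1+\Delta/\gamma$. Lemma 5 gives
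$$P\le CX(1+D/\gamma)\le CX\bigl(\sqrt X+Y+Y\sqrt P\bigr).$$
Hence $P\le CX^2Y^2$, whichever initial part was chosen. Then $D$ is uniformly bounded too, and Theorem 1 gives convergence. ∎

**Theorem 3** Assume (H2) and (R1)–(R3). Let $f$ be pseudo-convex on $R$ and let $\inf_k\rho_k>0$. Then $\{x^k\}$ converges if and only if $R^*\neq\emptyset$. In that case the limit is optimal and the basis is eventually constant.

**Proof** If $R^*\ne\emptyset$, apply Theorem 2. Conversely, a limit is a K–T point by Lemma 3, and so it is optimal. ∎

Thus, for the rule of Lemma 1, the condition on pivots can be deleted from Theorem 2(2) of [4].

## IV Counterexamples

We show that (R2) cannot be omitted from Theorem 1, and that (R3) cannot be omitted from Theorems 2 and 3. Non-convergence examples for exact line search and alternating minimization on convex functions are given in [12]. Here the failure comes from the pivots, since (2.1) gives convergence on a solvable problem whenever the basis is eventually constant. Our objectives are pseudo-convex and continuously differentiable; we do not claim that they are convex or have Lipschitz gradients.

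**Lemma 6** Let $h\ge0$ be convex on $E^n$, continuously differentiable where it is positive, and zero somewhere in $R$. Let $x^k\in R$ and bases $I_k$ be given, with $h_k=h(x^k)$ strictly decreasing to $0$. Suppose that $(x^{k+1}-x^k)_{N_k}$ is $-\tau_k$ times the reduced gradient of $h$ at $x^k$, where $\tau_k>0$, and that
$$\tau_k\to0,\qquad\omega_k:=\frac{\|x^{k+1}-x^k\|^2}{h_k-h_{k+1}}\to0.$$
Then there is a continuously differentiable pseudo-convex $f$ on $E^n$, with $R^*\neq\emptyset$, for which the algorithm with these bases and $\rho_k=1$ generates $\{x^k\}$. Moreover, $f(x^k)\to\min_Rf$.

**Proof** Let $\psi$ equal $\tau_k$ at $h_k$ and $\omega_k$ at $(h_k+h_{k+1})/2$. Interpolate linearly, put $\psi(0)=0$, and keep $\psi$ constant beyond $h_1$. Then $\psi$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. Define
$$f(x)=\int_0^{h(x)}\psi(t)\,dt.$$

Since $h$ is locally Lipschitz and $\psi(0)=0$, the function $f$ is continuously differentiable. If $f(z)<f(x)$, then $h(z)<h(x)$, and convexity gives $\nabla f(x)^t(z-x)<0$.

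The trial point of the algorithm at $x^k$ is $x^{k+1}$. It is accepted with $\lambda_k=1$, because
$$f(x^k)-f(x^{k+1})\ge\tfrac12\omega_k(h_k-h_{k+1})\ge\tfrac12\|x^{k+1}-x^k\|_{N_k}^2.$$
Finally, $f(x^k)\to0=\min_Rf$. ∎

Let $\nu$ be the norm on $E^2$ whose unit ball is the square $[-1,1]^2$ with its corners rounded by arcs of radius $\frac12$. It is continuously differentiable away from $0$ and nondecreasing in the absolute value of each argument. It equals the larger absolute value whenever that is at least twice the smaller.

**Theorem 4** Let $A=(1,1,1,0)$, $b=7$, $\theta=3$ and $\rho_k=1$. There are a continuously differentiable pseudo-convex $f$ with $R^*\ne\emptyset$ and a starting point such that (R1) determines every basis uniquely, (R2) holds, and $\|x^k\|\to\infty$.

**Proof** Put $u=(x_1-x_2)/2$ and
$$h(x)=\Bigl(3-\frac{x_1+x_2}2+\nu\bigl(u,\tfrac12e^{-3x_4}\bigr)+e^{-x_4}\Bigr)_+.$$
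This function is convex, is continuously differentiable where positive, and vanishes at $(\frac72,\frac72,0,1)\in R$. Where $|u|\ge e^{-3x_4}$, the expression in brackets has the same value and gradient as $3-\min(x_1,x_2)+e^{-x_4}$.

Starting from $w_1=1$ and $a_1=e^{-3}$, define
$$a_{k+1}=e^{-3w_k},\qquad\tau_k=a_k+a_{k+1},\qquad w_{k+1}=w_k+\tau_ke^{-w_k},$$
$$x^k=\bigl(3+(-1)^ka_k,\ 3-(-1)^ka_k,\ 1,\ w_k\bigr).$$
Property (R1) forces the larger of $x_1,x_2$ to be basic, and then (R2) holds. Since $a_k\ge e^{-3w_k}$, the reduced gradient of $h$ is $(-1,0,-e^{-w_k})$. So the steps have the form required in Lemma 6.

The increments of $w_k$ lie between $e^{-4w_k}$ and $1$. Hence $w_k\to\infty$ and $\tau_k=O(e^{-3w_k})$. The values $h_k=a_k+e^{-w_k}$ decrease strictly to $0$, with
$$h_k-h_{k+1}\ge e^{-1}\tau_ke^{-2w_k},\qquad\|x^{k+1}-x^k\|^2\le3\tau_k^2.$$
Thus $\omega_k=O(e^{-w_k})$, and Lemma 6 applies. ∎

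This polyhedron satisfies (H1). There is no conflict with Lemma 1, because the threshold here exceeds $\theta^*$.

The textbook version of the reduced gradient method makes the $m$ largest variables basic [5]. On a simplex this rule satisfies (R1) for small $\theta$, but it need not satisfy (R2).

**Theorem 5** Let $A=(1,1,1,1)$, $b=8$ and $\rho_k=1$, and let a largest variable be basic at each iteration, with ties broken arbitrarily. There are a continuously differentiable pseudo-convex $f$ and a starting point for which $\{x^k\}$ does not converge.

**Proof** *The function.* Put
$$u=\frac{x_1-x_2}2,\qquad v=\frac{x_3+x_4}2-1,\qquad w=\frac{x_3-x_4}2.$$
On $R$ we have $x=(3-v+u,\ 3-v-u,\ 1+v+w,\ 1+v-w)$. Let $s=1$ if $x_1$ is basic and $s=-1$ if $x_2$ is basic. A reduced gradient step for $h$ with parameter $\tau$ is given by

$$\Delta v+s\Delta u=-\tau sh_u,\qquad\Delta v=-\tfrac\tau2(h_v-sh_u),\qquad\Delta w=-\tfrac\tau2h_w,\tag{4.1}$$

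where subscripts denote partial derivatives.

With $\delta_i=8^{-i}$, define $h=G(p,w)$, where
$$G(p,w)=\sum_{i\ge1}2^{-i}\bigl(p-\delta_i(2+(-1)^iw)\bigr)_+^2,\qquad p=v+\nu\bigl(u,\ v_+^{10}+(|w|-1)_+^2\bigr).$$
The function $G$ is convex, continuously differentiable and nondecreasing in $p$, and $p$ is convex in $x$. So $h$ is convex. The function $p$ can fail to be smooth only where $u=0$, $v\le0$ and $|w|\le1$, and there $h=0$. In particular, $h$ vanishes at $(3,3,1,1)\in R$.

Below, $c$ denotes positive absolute constants. For $|w|\le1$ and $0<p\le\frac15$,

$$cp^2\le G_p\le1,\qquad|G_w|\le pG_p.\tag{4.2}$$

The lower bound comes from the term with $4\delta_i\le p<32\delta_i$. The last bound holds because every nonzero term has $\delta_i<p$.

If moreover $4\delta_i\le p\le5\delta_i$, the terms before the $i$-th vanish, and

$$-(-1)^iG_w\ge2^{1-i}\delta_i^2\Bigl(1-5\sum_{j\ge1}16^{-j}\Bigr)\ge cp^3.\tag{4.3}$$

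*The sequence.* Start at $(u,v,w)=(0,\frac1{10},0)$ and proceed in cycles. A cycle begins with $u=0$ and $v=\bar v$. Put $a=2\bar v^{10}$ and use (4.1) as follows.

1. Take one step with $\tau=2a/h_v$. Since $h_u=0$, it leads to $v=\bar v-a$ and $|u|=a$. The value of $p$ falls from $\bar v+a/2$ to $\bar v$.
2. Take a number of steps, specified below, with $\tau=2a/G_p$. Now $s=\operatorname{sign}u$ and $h_v=sh_u=G_p$. So each step replaces $u$ by $-u$ and leaves $v$ and $p$ unchanged.
3. Take one step with $\tau=a/G_p$. It restores $u=0$, keeps $v$, and lowers $p$ by at least $a/2$.

The next cycle begins at $\bar v-2\bar v^{10}$, so $\bar v\downarrow0$. For each $i\ge2$, the first cycle with $\bar v\le5\delta_i$ has $\bar v\ge4\delta_i$. In that cycle, repeat step 2 until $(-1)^iw\ge\frac12$. By (4.3), finitely many repetitions suffice. In all other cycles, omit step 2.

*Verification.* Throughout a cycle, $\bar v/2\le p\le2\bar v$. By (4.2), each step changes $w$ by at most $a/5$. The values of $a$ over all cycles sum to $\frac1{10}$, so steps 1 and 3 change $w$ by at most $\frac1{25}$ in total. By induction, $|w|\le\frac35$ always. Consequently
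$$x_1,x_2\ge2.9,\qquad0.4\le x_3,x_4\le1.7.$$
The iterates are therefore feasible, and the basic variable is a largest one.

In steps 1 and 3, convexity of $G$ and (4.2) show that $h$ drops by at least $G_p\,a/4\ge c\bar v^{12}$, with $G_p$ evaluated at the new point. In step 2, (4.2) and (4.3) give $|\Delta w|\ge ca\bar v^3$, so $h$ drops by at least $c\bar v^{16}$. Every step has length $O(\bar v^{10})$. Hence
$$\omega_k=O(\bar v^4),\qquad\tau_k=O(\bar v^8),\qquad0<h_k\le4\bar v^2,$$
and Lemma 6 applies.

Breaking a tie differently changes only signs of $u$. The numbers $h_k$, $\tau_k$ and $\omega_k$ are unaffected, so the same $f$ serves for every way of breaking ties. Finally, $w\ge\frac12$ and $w\le-\frac12$ each occur infinitely often, so $\{x^k\}$ does not converge. ∎

## References

[1] Wolfe, P., Methods of nonlinear programming, in *Recent Advances in Mathematical Programming* (R. L. Graves and P. Wolfe, eds.), McGraw-Hill, 1963.

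[2] Yue Minyi and Han Jiye, A new reduced gradient method, *Scientia Sinica* 22 (1979), 1099–1113.

[3] Wang Changyu, On the convergence of an improved reduced gradient method, *Kexue Tongbao* (1982), no. 17, 1030–1033.

[4] Zhou Huishan, Rate of convergence of an improved reduced gradient method, *J. Math. Res. Exposition* 4 (1984), no. 2.

[5] Bazaraa, M. S., Sherali, H. D. and Shetty, C. M., *Nonlinear Programming: Theory and Algorithms*, 3rd ed., Wiley, 2006.

[6] Kiwiel, K. C. and Murty, K., Convergence of the steepest descent method for minimizing quasiconvex functions, *J. Optim. Theory Appl.* 89 (1996), 221–226.

[7] Wang Changyu and Xiu Naihua, Convergence of the gradient projection method for generalized convex minimization, *Comput. Optim. Appl.* 16 (2000), 111–120.

[8] Combettes, P. L. and Vũ, B. C., Variable metric quasi-Fejér monotonicity, *Nonlinear Anal.* 78 (2013), 17–31.

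[9] Manselli, P. and Pucci, C., Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991), 211–227.

[10] Daniilidis, A., David, G., Durand-Cartagena, E. and Lemenant, A., Rectifiability of self-contracted curves in the Euclidean space and applications, arXiv:1211.3227.

[11] Stepanov, E. and Teplitskaya, Y., Self-contracted curves have finite length, arXiv:1707.04922.

[12] Bolte, J. and Pauwels, E., Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.
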